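# A counting proof of the weak law for IDM estimation of finite irreducible Markov models

Claude

*Autonomous unpublished manuscript*

**Contents.** 1 Introduction · 2 The estimate and its error · 3 Padding the counts · 4 Counting and averaging · 5 Assembling the bounds · 6 Looking at the constant

## 1 Introduction

Quaeghebeur [1] studied how Walley's imprecise Dirichlet model (IDM) [2] learns the transition matrix $\Theta$ of a finite regular Markov model from one observed sequence $x_0x_1\cdots x_n$. His weak law says that the estimate is consistent, whichever prior of the model is used. More precisely, an error larger than $\varepsilon$ has probability $O(1/(\varepsilon\sqrt n))$, with a constant that depends on $\Theta$ and on the prior strengths.

The shortest earlier route to this rate that we know has three parts:

1. Bound the *residuals* $n_{ij}-n_{i+}\theta_{j|i}$, the differences between observed and predicted transition counts.
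2. Prove a quantitative law of large numbers for the visit counts $n_{i+}$, using convergence to equilibrium, return times, or the equilibrium equations.
3. Treat separately the event that some visit count is small.

This route goes back to the classical theory [3, 4]. Recent finite-sample bounds [5, 6, 7] control the counts with spectral-gap concentration inequalities, and obtain a much finer dependence on $\Theta$ than we aim for.

The proof below needs neither the second nor the third part. We pad each visit count with the size of the residuals. A few lines of counting then show that every padded count is at least a fixed fraction of $n$, for *every* sequence. The only probabilistic calculation left is the variance of a sum of uncorrelated terms. The proof uses no limit theorem, equilibrium distribution or matrix algebra. It covers all finite irreducible models, including periodic ones, and has an explicit constant.

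The variance calculation is classical [3, 4]. Combining residuals with the balance between arrivals and departures is familiar from Markov decision processes [8, 9], where it places the empirical frequencies near a solution of the equilibrium equations. The closest relative of our counting step is the fact that a rotor walk on an irreducible chain visits all states infinitely often if it visits one infinitely often [10, Lemma 6]. Our contribution is the padding, which turns this kind of propagation into an inequality that gives the error bound directly.

### 1.1 Notation

We mostly keep the symbols of [1]. There are $m$ states and $n\ge1$ observed transitions, and $x_0$ has an arbitrary distribution.

- The matrix $\Theta$ has elements $\theta_{j|i}$. We assume that it is *irreducible*: every state can be reached from every other through transitions of positive probability. Regular models are irreducible.
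- The smallest positive element of $\Theta$ is $\alpha$. We put $\beta=1+1/\alpha$ and $C=m\beta^{m-1}$.
- The number of observed transitions from $i$ to $j$ is $n_{ij}$, and $n_{i+}=\sum_j n_{ij}$. Thus $\sum_i n_{i+}=n$.
- The prior strengths are $h_i>0$, and $h=\max_i h_i$.

## 2 The estimate and its error

Given a stochastic matrix $T^{(0)}$ of prior means, the matrix $T^{(n)}$ of posterior means has elements

$$t^{(n)}_{j|i}=\frac{h_it^{(0)}_{j|i}+n_{ij}}{h_i+n_{i+}}\in[0,1].$$

The IDM estimate is the set of these matrices as $T^{(0)}$ varies. We measure its error by its worst element:

$$\Delta_n=\sup_{T^{(0)}}\,\max_{i,j}\,\bigl|t^{(n)}_{j|i}-\theta_{j|i}\bigr|.$$

**Theorem.** *For every finite irreducible Markov model, every initial distribution and every $n\ge1$,*

$$\sqrt{E(\Delta_n^2)}\le\frac{C(h+3)}{\sqrt n}.\tag{1}$$

The weak law and the rate of [1] follow from (1) by Markov's inequality, as we spell out in Section 5.

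## 3 Padding the counts

Define the residuals, their total size and the padded counts by

$$r_{ij}=n_{ij}-n_{i+}\theta_{j|i},\qquad R=\Bigl(\sum_{i,j}r_{ij}^2\Bigr)^{1/2},\qquad w_i=n_{i+}+R+1.$$

Clearing the denominator in the definition of $t^{(n)}_{j|i}$ gives

$$n_{i+}\bigl(t^{(n)}_{j|i}-\theta_{j|i}\bigr)=r_{ij}+h_i\bigl(t^{(0)}_{j|i}-t^{(n)}_{j|i}\bigr).\tag{2}$$

Two probabilities differ by at most 1, so for every prior

$$w_i\,\bigl|t^{(n)}_{j|i}-\theta_{j|i}\bigr|\le(R+h)+(R+1).\tag{3}$$

It remains to show that the padded counts are large and that $R$ is small. We claim that

$$w_j\ge n/C\quad\text{for every state $j$ and every sequence},\tag{4}$$

$$E(R^2)\le n.\tag{5}$$

## 4 Counting and averaging

### 4.1 Proving (4)

Every arrival in $j$, except possibly one at time $n$, is followed by a departure from $j$. Hence $n_{ij}\le n_{j+}+1$. If $\theta_{j|i}>0$, it follows that

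$$\alpha n_{i+}\le\theta_{j|i}n_{i+}\le n_{ij}+R\le w_j.$$

Since also $R+1\le w_j$, we get $w_i\le\beta w_j$.

By irreducibility, any state $i$ leads to any state $j$ in at most $m-1$ such steps. So $w_i\le\beta^{m-1}w_j$ for all $i$ and $j$. Summing over $i$ gives $n\le\sum_iw_i\le Cw_j$.

### 4.2 Proving (5)

Fix $i$ and $j$. With $\delta$ the Kronecker delta,

$$r_{ij}=\sum_{k=0}^{n-1}\delta_{x_ki}\bigl(\delta_{x_{k+1}j}-\theta_{j|i}\bigr).$$

Given $x_0,\dots,x_k$, the term with index $k$ has mean zero and variance $\delta_{x_ki}\theta_{j|i}(1-\theta_{j|i})$, while all earlier terms are fixed. The terms are therefore uncorrelated, and

$$E(r_{ij}^2)\le\theta_{j|i}\,E(n_{i+}).\tag{6}$$

Summing over $j$ and then over $i$ gives (5).

## 5 Assembling the bounds

By (3) and (4), every sequence satisfies

$$\Delta_n\le\frac Cn\,(2R+h+1).$$

The triangle inequality in $L^2$ and (5) now give

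$$\sqrt{E(\Delta_n^2)}\le\frac Cn\,\bigl(2\sqrt n+h+1\bigr)\le\frac{C(h+3)}{\sqrt n},$$

which proves the theorem. ∎

To recover the formulation of [1], let $d(T^{(n)},\Theta)$ be the sum of the distances between corresponding rows, in any norm. Then $d(T^{(n)},\Theta)\le\kappa\Delta_n$, where $\kappa$ is $m$ times the sum of the norms of the standard basis vectors. Markov's inequality and (1) yield

$$\forall\varepsilon>0:\quad P\Bigl(\sup_{T^{(0)}}d(T^{(n)},\Theta)>\varepsilon\Bigr)\le\frac{\kappa C(h+3)}{\varepsilon\sqrt n}\le\frac1{\sqrt{n\rho}}\,\frac{\kappa C(h+3)}{\varepsilon}.\tag{7}$$

Here $\rho$ may be any number in $(0,1]$, in particular the equilibrium probability of any state.

This is the rate [1, Eq. (13)], with its $O(1)$ made explicit and without its restriction $\varepsilon>h/(n\rho)$. Letting $n\to\infty$ gives the weak law [1, Eq. (1)], for all priors at once. Applying Markov's inequality to $\Delta_n^2$ instead shows that the bounds in (7) may even be squared.

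## 6 Looking at the constant

The proof is complete. The two remarks in this section only concern the interpretation of (7).

### 6.1 Dependence on the model

Our constant depends on $\Theta$ and can be very large. The constant in [1, Section 5.2] also depends on $\Theta$, through the speed of convergence to equilibrium. Some such dependence is unavoidable, even when the equilibrium distribution is fixed.

To see this, take two states, start in the first, and switch with probability $1/(4n)$ at each step. The equilibrium distribution is uniform. With probability at least $3/4$, the second state is never observed. Its estimated row is then the prior row, which for the uniform prior is wrong by at least $1/4$ in each element.

### 6.2 The role of the equilibrium distribution

In (7), as in [1], the factor $1/\sqrt\rho$ can be absorbed into the constant. It does, however, govern the leading term of the error.

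Here we use one standard fact, part of the Perron–Frobenius theorem. For a finite irreducible $\Theta$, the solutions of $\boldsymbol v^T\Theta=\boldsymbol v^T$ are the multiples of a single strictly positive probability vector $\boldsymbol\rho$.

Let $D_i$ be the supremum, over all priors, of the Euclidean distance between the $i$-th rows of $T^{(n)}$ and $\Theta$. We show that

$$E(D_i)\le\frac1{\sqrt{n\rho_i}}+O(1/n),\tag{8}$$

where the implied constant depends only on $\Theta$ and $h$.

The vector $\boldsymbol v$ with components $v_i=n_{i+}-n\rho_i$ has sum zero, and

$$(\boldsymbol v^T-\boldsymbol v^T\Theta)_j=\delta_{x_0j}-\delta_{x_nj}+\sum_ir_{ij}.$$

The linear map on the left is injective on vectors of sum zero. Hence $|v_i|\le K(R+1)$ for some $K$ depending only on $\Theta$. Substituting $n_{i+}=n\rho_i+v_i$ in (2) gives

$$n\rho_iD_i\le\Bigl(\sum_jr_{ij}^2\Bigr)^{1/2}+\sqrt2\,h+K\sqrt m\,(R+1)\Delta_n.$$

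The last term has expectation $O(1)$, by (1), (5) and the Cauchy–Schwarz inequality. By (5) and (6), the first term has expectation at most

$$\sqrt{E(n_{i+})}\le\sqrt{n\rho_i+K(\sqrt n+1)}=\sqrt{n\rho_i}+O(1).$$

Dividing by $n\rho_i$ proves (8).
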